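# Reference Points and the Choice of Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent who learns by comparing outcomes with reference points is allowed to choose how she finds out those outcomes. Under a weak regularity condition she acquires cautious expected utility preferences. For a class of S-shaped gain-loss functions her best choice of signals is found for any number of prizes: she eliminates them from the middle outwards.

Keywords: reference points, reinforcement learning, cautious expected utility, information design

JEL Nos: D81, D83, D87

## 1. Introduction

Reinforcement learning offers one account of where reference points come from. Beggs (2015, 2022) considers an agent who revises her reference points in response to gains and losses, which she may weigh non-linearly. He gives conditions under which she comes to hold Epstein and Zin (1989) preferences, with a certainty equivalent from the class of Chew (1989) and Dekel (1986). That class appears because its defining equation is linear in probabilities and so can be solved by averaging experience.

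An agent who faces a risk can often decide how to find out the result. She can uncover a scratch card all at once or one square at a time. To a reinforcement learner these are actions like any other, and they matter because each signal resets her reference point. This paper asks what preferences she acquires if she also learns how to look.

There are three main results. First, suppose that some expected utility maximizer is less risk averse than the agent. Then, as the available signals become rich, her preferences converge to cautious expected utility in the sense of Cerreia-Vioglio, Dillenberger and Ortoleva (2015). She values a lottery at the lowest of the certainty equivalents of all such maximizers. She may therefore strictly prefer to randomize, which no Chew-Dekel agent does.

Second, when gains and losses depend only on the difference between outcome and reference point, there is a dichotomy. Either the gain-loss function has a supporting parabola at the origin and the first result applies, or she values every lottery at its best prize. The power function of Tversky and Kahneman (1992) falls in the second case, however strong loss aversion is.

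Third, for a class of functions with loss aversion and diminishing sensitivity, the problem is solved explicitly for every finite lottery. The agent first asks whether the prize is a middling one. If it is not, she eliminates the others gradually, leaving the best and the worst until last.

The closest work concerns when signals are unwanted. Dillenberger (2010) shows that an agent with recursive preferences always prefers one-shot resolution exactly when she satisfies negative certainty independence. Cerreia-Vioglio et al. (2015) show that this axiom characterizes cautious expected utility, and Cerreia-Vioglio et al. (2020) determine which Chew-Dekel preferences satisfy it. The present paper finds what signals are worth when the axiom fails. The form of the first result is suggested by these theorems, since an optimized value cannot be raised by further signals. They assume continuity, however, which the second result shows can be lost in the optimization. The proof here is direct and uses the method of Dubins and Savage (1965).

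Duraj and He (2020) study signals for an agent who adds up gain-loss utility from changes in her beliefs. They give a general backward-induction procedure and, with two states, conditions under which good news should be gradual and bad news sudden. That pattern recurs here. With more prizes there is the further question of the order in which they should be resolved. The answer resembles Perkins' (1986) solution of the Skorokhod embedding problem and the negative assortative disclosure of Kolotilin, Corrao and Wolitzky (2025), which solve different problems.

Section 2 gives some background and Section 3 the model. Section 4 characterizes the limiting preferences and Section 5 the choice of signals. Section 6 treats dynamic environments and limitations. Section 7 concludes. Proofs are in the Appendix.

## 2. Background

Suppose that prizes $X_t$ are drawn independently from a lottery $F$. In the static model of Beggs (2015) the agent updates her reference point by

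$$V_{t+1}=V_t+\alpha_t\Psi(X_t,V_t),\tag{1}$$

where $\Psi(x,\mu)$ is the gain or loss from receiving $x$ when $\mu$ was expected. The limit is the generalized certainty equivalent $GC(F)$, the solution $\mu$ of

$$E_F\Psi(X,\mu)=0.\tag{2}$$

It satisfies *betweenness*: if two lotteries have the same value, so does every mixture of them. The case $\Psi(x,\mu)=\Phi(x-\mu)$ is called the Kahneman-Tversky form.

A cautious expected utility agent instead has a set $\mathcal U$ of continuous, strictly increasing utility functions and values $F$ at

$$\inf_{u\in\mathcal U}u^{-1}(E_Fu).\tag{3}$$

These preferences accommodate the certainty effect of Allais. They are quasi-concave in probabilities but need not satisfy betweenness.

## 3. General Model

Prizes lie in a compact interval $J$ and all lotteries have finite support. The prizes of $F$ are written $x_1<\dots<x_N$, and $\delta_x$ is the sure prize $x$.

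**Assumption 1** *$\Psi$ is continuous on $J\times J$, non-decreasing in $x$ and strictly decreasing in $\mu$, with $\Psi(x,x)=0$.*

It follows that $\Psi(x,\mu)$ has the sign of $x-\mu$. Hence $GC(F)$ is well defined and lies in $[x_1,x_N]$. It is continuous in prizes and probabilities and non-decreasing in the prizes.

Fix a finite set of possible prizes. An *experiment* assigns to each of them a distribution over a finite set of signals. Let $M_1\subset M_2\subset\cdots$ be finite menus of experiments. Their union is assumed dense among the experiments with any given number of signals. The agent faces a sequence of independent trials:

- A prize is drawn from $F$ and hidden from her.
- She may perform up to $n$ experiments from $M_n$, choosing each in the light of earlier signals. Each uses fresh randomness.
- When she stops, she sees the prize. There is no discounting within a trial.

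A state $s$ is a history of experiments and signals in the current trial. An action $a$ is an experiment or the decision to stop. She uses Q-learning: the $k$th time that she takes $a$ in $s$ she sets

$$Q(a,s)\leftarrow Q(a,s)+\alpha_k\Psi\big(Y,Q(a,s)\big),\tag{4}$$

truncated to lie in $J$. Here $Y$ is the prize if she stops, and otherwise $\max_{a'}Q(a',s')$ at the new state $s'$. She need know neither $F$ nor what the signals mean.

**Assumption 2** *$\alpha_k\ge0$, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. With probability 1, every action is tried infinitely often in every state that can occur.*

A *schedule* for $F$ is a finite probability tree with prizes at its leaves, whose overall distribution of prizes is $F$. The value of a leaf is its prize. The value of any other node is $GC$ of the lottery over the values of its successors, as in Segal (1990). The value of the schedule is that of its root. Define

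$$W(F)=\sup\{\text{values of schedules for }F\}.\tag{5}$$

Each strategy for a trial generates a schedule. Let $W_n(F)$ be the highest value generated with at most $n$ experiments from $M_n$.

**Lemma 1** *Under Assumptions 1 and 2, $\max_aQ(a,s)$ at the initial state converges to $W_n(F)$ with probability 1. Moreover $W_n(F)\uparrow W(F)$ as $n\to\infty$.*

Thus $W$ describes the preferences over lotteries of an experienced agent with a rich choice of signals.

## 4. Preferences in a Static Environment

Call a function $u$ *$\Psi$-convex* on an interval if

$$u(GC(G))\le E_Gu\quad\text{for every lottery }G\text{ on that interval}.\tag{6}$$

If $\Psi(x,\mu)=x-\mu$ this is ordinary convexity. Let $\mathcal U_\Psi$ be the set of continuous, strictly increasing, $\Psi$-convex functions on $J$. These are the utilities of expected utility maximizers who are weakly less risk averse than $GC$.

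The following test is a version of the comparison theorem for means of Daróczy and Páles (1982).

**Lemma 2** *A non-decreasing function $u$ on a compact interval $I\subset J$ is $\Psi$-convex if and only if, for each $\mu\in I$ below the right endpoint, there is $c(\mu)\ge0$ with*

$$u(y)\ge u(\mu)+c(\mu)\Psi(y,\mu)\quad\text{for all }y\in I.\tag{7}$$

**Theorem 1** *Under Assumption 1, if $\mathcal U_\Psi$ is non-empty then for every lottery $F$*

$$W(F)=\inf_{u\in\mathcal U_\Psi}u^{-1}(E_Fu).\tag{8}$$

So $W$ is the smallest function of the form (3) which lies above $GC$. The hypothesis cannot be dropped, since every utility in a cautious representation of $W$ must belong to $\mathcal U_\Psi$. It holds, for example, if $\Psi$ is $C^2$ and $\partial\Psi/\partial x>0$ (see the proof of Theorem 2).

To see where the utilities come from, attach a cost to each prize and let $u(y)$ be the least expected cost of a schedule worth at least $y$. Schedules can be placed one after another, so $u$ satisfies (6). Suitable costs then certify each value that $F$ cannot reach.

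For the Kahneman-Tversky form one can say exactly when Theorem 1 applies and what happens otherwise. Say that $\Phi$ has a *supporting parabola* if there are $k>0$ and $C\ge0$ with

$$\Phi(h)\le k(h+Ch^2)\quad\text{for all }h\text{ near }0.\tag{9}$$

**Theorem 2** *Let $\Psi(x,\mu)=\Phi(x-\mu)$ satisfy Assumption 1. If $\Phi$ has a supporting parabola then $\mathcal U_\Psi$ is non-empty and (8) holds. If it does not, then $W(F)=x_N$ for every lottery $F$.*

**Example 1** *Disappointment Aversion*

Let $\Psi(x,\mu)=\phi(U(x)-U(\mu))$, where $U$ is continuous and strictly increasing and $\phi(h)=\min(h,\kappa h)$ with $\kappa\ge1$. This is the model of Gul (1991). Since $\phi$ is superadditive, $u=\Psi(\cdot,v)$ satisfies (7) with $c=1$. Taking $v=GC(F)$ gives $W=GC$. Signals are never wanted, as Artstein-Avidan and Dillenberger (2015) show.

**Example 2** *Power Gain-Loss Functions*

Let $\Phi(h)=h^\rho$ for gains, with $0<\rho<1$. Then (9) fails whatever the treatment of losses. With a rich enough menu, the agent learns to value a ticket almost as highly as its jackpot, however unlikely the jackpot is. Ebert and Strack (2015) obtain a different extreme prediction for dynamic gambling from probability weighting, which plays no part here.

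## 5. Choice of Signals

This section solves (5) for S-shaped functions of the Kahneman-Tversky form. For $h\ge0$ write $\gamma(h)=\Phi(h)$ for gains and $\ell(h)=-\Phi(-h)$ for losses. For $h>0$ put

$$A(h)=-\frac{\gamma''(h)}{\gamma'(h)},\qquad r(h)=\frac{1-\ell'(h)}{\ell(h)}.\tag{10}$$

Arguments range up to the length of $J$.

**Assumption 3** *(i) $\gamma$ and $\ell$ vanish at zero, are $C^2$ and concave, and have positive derivatives, with $\ell'(0)\ge\gamma'(0)=1$. (ii) $A$ is non-increasing and, for each $d\ge0$, $r(h+d)+A(h)$ is non-decreasing in $h$.*

Part (i) is diminishing sensitivity and loss aversion. Part (ii) is a sorting condition. It implies that $r$ is non-decreasing, and it requires nothing more if $\gamma$ is linear or exponential.

Given $F$ with $N\ge2$, construct lotteries $F_\mu$ by lowering $\mu$ from $x_N$, starting with $F_{x_N}=F$. The highest prize of $F_\mu$ is $\mu$, with probability $\pi(\mu)$, and its lowest prize is denoted $\xi(\mu)$. As $\mu$ falls, probability is moved from the lowest prize to the highest according to

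$$\pi'(\mu)=-\frac{\pi(\mu)}{\ell(\mu-\xi(\mu))}.\tag{11}$$

When the lowest prize is used up, the next lowest takes its place. When $\mu$ reaches another prize, the probability of that prize is added to $\pi$. Nothing else changes.

Since $\ell(h)\le\ell'(0)h$, the integral of $1/\ell$ diverges at zero. The lowest prize is therefore always used up before $\mu$ reaches it. After finitely many phases the process ends in a sure prize $\mu_0$, which exceeds every value that $\xi$ takes on $(\mu_0,x_N]$.

**Theorem 3** *Under Assumption 3,*

$$W(F)=\max_{\mu_0\le\mu\le x_N}GC(F_\mu).\tag{12}$$

*If $\mu^*$ attains the maximum, $W(F)$ is approached by fine discretizations of the schedule which reverses the construction of $F_{\mu^*}$.*

That schedule runs as follows. The first signal either reveals one of the middling prizes left in $F_{\mu^*}$ or raises the reference point to $\mu^*$. After that the reference point $\mu$ creeps upwards. At each moment there is a small chance of learning that the prize is $\xi(\mu)$. Whenever $\mu$ reaches one of the good prizes, she learns whether she has won it.

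Thus good prizes are resolved in increasing order and bad prizes in decreasing order. After the first signal she is never told of a prize above her reference point. She meets the worst news when her hopes are highest, because her sensitivity to a further unit of loss is then least.

Whether she wants any signals depends on only three numbers.

**Corollary 1** *Under Assumption 3, let $N\ge2$ and $v=GC(F)$. Then $W(F)>GC(F)$ if and only if*

$$\gamma'(x_N-v)\,\ell(x_N-x_1)<\gamma(x_N-v)+\ell(v-x_1).\tag{13}$$

**Example 3** *Exponential Gain-Loss Functions*

Following Köbberling and Wakker (2005), let

$$\gamma(h)=\frac{1-e^{-\sigma h}}{\sigma},\qquad \ell(h)=\kappa\,\frac{1-e^{-\tau h}}{\tau},\tag{14}$$

with $\sigma,\tau>0$ and $\kappa\ge1$. Then $A=\sigma$ and $r(h)=\tau-\tau(1-1/\kappa)/(1-e^{-\tau h})$, so Assumption 3 holds. By (11), $\pi^\kappa(e^{\tau\mu}-e^{\tau\xi})$ is constant in each phase. If $F$ pays $x_2$ with probability $p$ and $x_1$ otherwise, then

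$$e^{\tau\mu_0}=p^\kappa e^{\tau x_2}+(1-p^\kappa)e^{\tau x_1}.\tag{15}$$

The Appendix shows that $W(F)=\mu_0$ whenever $e^{\tau(\mu_0-x_1)}\ge\kappa(\sigma+\tau)/(\kappa\sigma+\tau)$. For such stakes she behaves as if she had a convex utility function and weighted probabilities by $p^\kappa$.

Take $\sigma=\tau=1$ and $\kappa=2$, so that this threshold is $4/3$. Let $F$ pay $\ln30$ with probability $2/3$ and $\ln3$ otherwise. Then $GC(F)=\frac12\ln90\approx2.25$, the mean is about $2.63$, and $W(F)=\ln15\approx2.71$. The choice of signals turns her aversion to this risk into a liking for it.

Now let $G$ pay $\ln30$ or $\ln10$ with equal probability. Again $W(G)=\ln15$. For $\frac12F+\frac12G$, the probability $\pi$ rises from $7/12$ to $3/4$ in the first phase and to $1$ in the second, so

$$e^{\mu_0}=10+\left(\tfrac34\right)^2\left(3+27\left(\tfrac79\right)^2-10\right)=15.25 .$$

The mixture is strictly preferred to both $F$ and $G$. Hence $W$ lies outside the Chew-Dekel class.

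## 6. Extensions

### 6.1 Learning in a Dynamic Environment

Consider a decision problem with finitely many states and actions, rewards $R(a,s)$ and discount factor $0<\beta<1$. After committing to an action, the agent may perform up to $n$ experiments from $M_n$ on the next state $s'$ before she sees it.

She applies (4), without truncation, at every stage. For the choice of $a$, the target $Y$ is $R(a,s)$ plus the highest Q-value at the start of the ensuing trial. For the decision to stop, it is $\beta\max_{a'}Q(a',s')$.

**Theorem 4** *Let $\Psi(x,\mu)=\Phi(x-\mu)$, where $\Phi(0)=0$ and all difference quotients of $\Phi$ on $\mathbb R$ lie in $[m,M]$ with $m>0$. Under Assumption 2, $\max_aQ(a,s)$ converges with probability 1 to a limit $V_n(s)$. As $n\to\infty$, $V_n$ increases to the unique solution of*

$$V(s)=\max_a\big\{R(a,s)+W(\beta V(s'))\big\},\tag{16}$$

*where $s'$ has its distribution given $a$ and $s$.*

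If (9) holds, these are Epstein-Zin preferences with a cautious certainty equivalent. Every update still estimates an equation which is linear in probabilities. It is the maximization over signals that enlarges the class of preferences learned.

### 6.2 Limitations

Signals have been assumed to be free and to take no time. With a restricted menu, (8) is only an upper bound on the value learned. Nothing is claimed about the speed of learning, and in Example 2 the number of signals needed may be very large. Theorems 1, 2 and 4 do not use Assumption 3, but no explicit optimal schedule is offered when it fails.

## 7. Conclusion

When signals are given, learning with reference points leads to Chew-Dekel certainty equivalents. When they are freely chosen, the same rule leads, under a weak condition, to cautious expected utility. With diminishing sensitivity it can also produce a taste for suspense in an agent who does nothing but compare outcomes with expectations.

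## Appendix

### Proof of Lemma 1

Define $Q^*$ backwards through the trial, letting $Q^*(a,s)$ be $GC$ of the target $Y^*$ computed from $Q^*$. As $GC$ is monotone, $\max_aQ^*(a,s)$ at the initial state equals $W_n(F)$.

Fix $(a,s)$ and suppose that convergence holds at all longer histories. The successive values $q_k$ of $Q(a,s)$ satisfy, before truncation,

$$q_{k+1}=q_k+\alpha_k\big(H(q_k)+\eta_k+e_k\big),\qquad H(q)=E\Psi(Y^*,q).$$

Here $\eta_k$ is a bounded martingale difference, so $\sum\alpha_k\eta_k$ converges almost surely. Also $e_k\to0$, by uniform continuity of $\Psi$.

Given $\epsilon>0$, for large $k$ the term $H(q_k)+e_k$ is below a fixed negative number whenever $q_k\ge Q^*(a,s)+\epsilon$. So $q_k$ cannot stay above that level, and it can climb from below it to above $Q^*(a,s)+2\epsilon$ only finitely often. Truncation does not raise $q_k$ in this region. The symmetric argument gives $q_k\to Q^*(a,s)$, and induction proves the first claim.

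Clearly $W_n\le W_{n+1}\le W$. Take any schedule, with branches of probability zero deleted, and let $F^s$ be the conditional lottery at node $s$. The schedule is generated by the experiments which, at $s$, send signal $s'$ with probability $P(s'|s)F^{s'}(x)/F^s(x)$ when the prize is $x$. They are arbitrary if $F^s(x)=0$. The value of this strategy is continuous in the experiments, so density gives $W_n(F)\to W(F)$. ∎

### Proof of Lemma 2

Given (7), take expectations with $\mu=GC(G)$. If $GC(G)$ is the right endpoint, $G$ is degenerate and (6) is trivial.

Conversely, let $x<\mu<y$ and apply (6) to the lottery on $\{x,y\}$ with certainty equivalent $\mu$. This gives

$$\frac{u(\mu)-u(x)}{|\Psi(x,\mu)|}\le\frac{u(y)-u(\mu)}{\Psi(y,\mu)}.\tag{17}$$

Let $c(\mu)$ be the infimum of the right-hand side over $y>\mu$. ∎

### Proof of Theorem 1

Backward induction with (6) shows that if $u$ is $\Psi$-convex on $[x_1,x_N]$ then

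$$u(y)\le E_Fu\quad\text{whenever }y\text{ is the value of a schedule for }F.\tag{18}$$

So $W(F)$ is at most the right-hand side of (8), with equality if $W(F)=x_N$. The converse uses the next lemma, which does not require $\mathcal U_\Psi$ to be non-empty. Write $\underline x=\min J$.

**Lemma A1** *If $W(F)<v<x_N$, there is a non-decreasing $\Psi$-convex $u$ on $[\underline x,x_N]$, continuous except possibly at $x_N$, with $E_Fu<u(v)$.*

*Proof.* For $y\in[\underline x,x_N]$, let $K(y)$ be the set of lotteries on $\{x_1,\dots,x_N\}$ which have a schedule of value at least $y$. It contains $\delta_{x_N}$. Attaching schedules to a common first stage shows that

$$G_i\in K(y_i)\text{ for all }i\ \Longrightarrow\ \sum p_iG_i\in K\Big(GC\big(\textstyle\sum p_i\delta_{y_i}\big)\Big).\tag{19}$$

In particular $K(v)$ is convex.

Suppose that $F$ were in the closure of $K(v)$. Since $F$ gives each $x_i$ positive probability, for every $\epsilon\in(0,1)$ one could write $F=(1-\epsilon)G+\epsilon G'$ with $G\in K(v)$ and $G'\in K(x_1)$. By (19), $W(F)\ge GC((1-\epsilon)\delta_v+\epsilon\delta_{x_1})$. This tends to $v$ as $\epsilon\to0$, a contradiction.

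There is therefore a function $f$ on the prizes with $E_Ff<\inf_{G\in K(v)}E_Gf$. Put

$$u(y)=\inf_{G\in K(y)}E_Gf .$$

This is bounded and non-decreasing, and it is $\Psi$-convex by (19). As $u(x_i)\le f(x_i)$, one has $E_Fu<u(v)$. Finally, (17) with $y=x_N$ bounds $u(\mu)-u(x)$ by a constant times $|\Psi(x,\mu)|/\Psi(x_N,\mu)$. This gives continuity below $x_N$. ∎

It remains to replace $u$ by a member of $\mathcal U_\Psi$. Take $u_0\in\mathcal U_\Psi$ with $u_0(x_N)=0$, and $\epsilon>0$ with $E_Fu+\epsilon<u(v)$. For $B,B'>0$ put

$$\theta=u(x_N)+\epsilon+Bu_0+B'\max(u_0,0).$$

This is an increasing convex function of $u_0$, so it is $\Psi$-convex on $J$. Choose $B$ so large that $\theta\le u$ on $[\underline x,x_{N-1}]$. Then choose $b\in(x_{N-1},x_N)$ with $\theta(b)\ge u(x_N)$.

For $\mu\le b$, the multipliers for $u$ in (7) are at most $\bar c=(u(x_N)-u(\underline x))/\Psi(x_N,b)$. Extend $u$ to points $y>x_N$ of $J$ by

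$$u(y)=u(x_N)+\bar c\,\max_{\mu\in J}\big[\Psi(y,\mu)-\Psi(x_N,\mu)\big].$$

Then (7) holds for all $y\in J$ and $\mu\le b$. The extension is bounded and tends to $u(x_N)$ as $y\downarrow x_N$. So $B'$ can be chosen to make $\theta\ge u$ at all points of $J$ from $b$ upwards.

Let $\tilde u=\max(u,\theta)$. It is non-decreasing, and it is continuous because it equals $\theta$ from $b$ upwards. If $GC(G)\le b$, both $u$ and $\theta$ satisfy (6) for $G$, and hence so does $\tilde u$. If $GC(G)>b$, then $\tilde u(GC(G))=\theta(GC(G))\le E_G\tilde u$. So $\tilde u$ is $\Psi$-convex on $J$, and

$$E_F\tilde u\le E_Fu+\epsilon<u(v)\le\tilde u(v).$$

Adding a small positive multiple of $u_0$ gives a member of $\mathcal U_\Psi$ whose certainty equivalent for $F$ is below $v$. Now let $v\downarrow W(F)$. ∎

### Proof of Theorem 2

Suppose, more generally, that $\Psi(\mu+h,\mu)\le k(\mu)(h+Ch^2)$ for $|h|\le h_0$, with $k$ bounded and bounded away from zero. By increasing $C$ one may assume that this holds for all feasible $h\ge0$ as well.

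The function $g_\lambda(h)=(e^{\lambda h}-1)/\lambda$ is non-decreasing in $\lambda>0$. So there is $h_1\in(0,h_0]$ such that $g_\lambda(h)\ge h+Ch^2$ for all $h\ge-h_1$ and $\lambda\ge2C+1$. For $h\le-h_1$, $\Psi$ is below a fixed negative number, while $g_\lambda\ge-1/\lambda$. Thus for large $\lambda$ one has $\Psi(\mu+h,\mu)\le k(\mu)g_\lambda(h)$ everywhere. By Lemma 2, $e^{\lambda x}\in\mathcal U_\Psi$.

Conversely, suppose that $W(F)<x_N$ for some $F$. Lemma A1 gives a $\Psi$-convex $u$ which is continuous, non-decreasing and non-constant on $(x_1,x_N)$. For the Kahneman-Tversky form, translates and averages of $\Psi$-convex functions are $\Psi$-convex. Convolving with a narrow smooth kernel, one may therefore take $u$ to be smooth on a subinterval, with $u'(\mu)>0$ at some interior point.

By Lemma 2, $c\,\Phi(h)\le u(\mu+h)-u(\mu)$ for small $h$. The right-hand side is negative for small $h<0$, so $c>0$. Taylor's theorem now gives (9). ∎

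### Proof of Theorem 3

One inequality is needed first.

**Lemma A2** *Let $d>0$ and $c_d=\min(1,\ell'(d))$. Then $\Phi(h-d)+\ell(d)\ge c_d\Phi(h)$ wherever both sides are defined.*

*Proof.* For $0\le h\le d$, concavity gives $\ell(d)-\ell(d-h)\ge\ell'(d)h\ge c_d\gamma(h)$. For $h>d$, this and the subadditivity of $\gamma$ give

$$\gamma(h-d)+\ell(d)\ge c_d[\gamma(h-d)+\gamma(d)]\ge c_d\gamma(h).$$

For $h=-t<0$, put $f(t)=\ell(d+t)-\ell(d)$ and $q=f/\ell$. The claim is that $q\le c_d$. Subadditivity of $\ell$ gives $q\le1$. Since $\ell'=1-r\ell$ and $r$ is non-decreasing,

$$f'(t)=1-r(d+t)[\ell(d)+f(t)]\le\ell'(d)-r(t)f(t).$$

Hence $\ell q'=f'-q(1-r\ell)\le\ell'(d)-q$. So $q$ is decreasing whenever it exceeds $\ell'(d)$. As $q(0+)=\ell'(d)/\ell'(0)\le\ell'(d)$, it never does. ∎

*Step 1: the right-hand side of (12) can be approached.*

Build a tree from the leaves upwards. Start with a pool consisting of the prize $x_N$. Divide the probability transferred in each phase of (11) into small slices, and join these to the pool one at a time. Each join is a node with two successors.

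Joining a slice of size $\Delta$ of the prize $\xi$ to a pool with probability $\pi$ and value $\mu$ gives a value $\mu'$ with $\pi\gamma(\mu-\mu')=\Delta\,\ell(\mu'-\xi)$. Therefore

$$\mu'=\mu-\frac{\Delta}{\pi}\,\ell(\mu-\xi)+O(\Delta^2).$$

This is an Euler scheme for (11), written with $\pi$ as the independent variable, and it converges in each phase. When the exact solution reaches a prize $x_j$, join that prize to the pool. The new value lies between the old one and $x_j$, so the error does not grow.

On reaching $\mu^*$, attach the pool and the remaining prizes to the root. As the slices shrink, the value of this schedule tends to $GC(F_{\mu^*})$.

*Step 2: first-order conditions.*

Shift all prizes so that $GC(F_{\mu^*})=0$. Then $\xi<\mu_0\le0\le\mu^*$. For $x\le0\le\mu$ define

$$D(x,\mu)=\gamma'(\mu)\ell(\mu-x)-\gamma(\mu)-\ell(-x).$$

One has $D(x,0)=0$ and

$$\begin{aligned}\partial_xD&=\ell'(-x)-\gamma'(\mu)\ell'(\mu-x)\ge0,\\ \partial_\mu D&=-\gamma'(\mu)\,\ell(\mu-x)\,[r(\mu-x)+A(\mu)].\end{aligned}\tag{20}$$

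By Assumption 3(ii), $D(x,\cdot)$ first rises and then falls, where either part may be absent.

Let $\Gamma(\mu)=E_{F_\mu}\Phi$. It is continuous and piecewise $C^1$, and $\Gamma\le0=\Gamma(\mu^*)$. By (11), within each phase and for $\mu>0$,

$$\Gamma'(\mu)=\frac{\pi(\mu)\,D(\xi(\mu),\mu)}{\ell(\mu-\xi(\mu))}.\tag{21}$$

Note that $\xi$ is a non-increasing, left-continuous step function.

If $\mu^*>0$, the left derivative of $\Gamma$ at $\mu^*$ is non-negative, so $D(\xi(\mu^*),\mu^*)\ge0$. By (20),

$$D(x,\mu)\ge0\quad\text{for }\xi(\mu^*)\le x\le0\le\mu\le\mu^*.\tag{22}$$

If $\mu^*<x_N$, there are points $\mu>\mu^*$ arbitrarily close to $\mu^*$ with $\Gamma'(\mu)\le0$, that is with $D(\xi(\mu),\mu)\le0$. At these points $r(\mu-\xi(\mu))+A(\mu)\ge0$, since otherwise $D(\xi(\mu),\cdot)$ would be strictly increasing on $[0,\mu]$. Assumption 3(ii), the monotonicity of $\xi$ and (20) now give

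$$r(\mu-\xi(\mu))\ge-A(\mu)\quad\text{and}\quad D(\xi(\mu),\mu^*)\le0\qquad\text{for all }\mu>\mu^*.\tag{23}$$

*Step 3: a utility function.*

Let $u=\gamma$ on $[0,\mu^*]$. Continue it to $[0,x_N]$ as a $C^1$ function with $u''/u'=r(\mu-\xi(\mu))$ within each phase. For $\mu\in[0,x_N]$ put

$$w_\mu(y)=u(\mu)+u'(\mu)\Phi(y-\mu).$$

For $y\in[x_1,0)$ define $u(y)=\max_{\mu\in[0,x_N]}w_\mu(y)$. Direct calculation gives

$$w_\mu(y)=\Phi(y)-D(y,\mu)\quad\text{for }y\le0\le\mu\le\mu^*,\tag{24}$$

and, within each phase and for $\mu>\max(y,\mu^*)$,

$$\partial_\mu w_\mu(y)=u'(\mu)\,\ell(\mu-y)\,\big[r(\mu-y)-r(\mu-\xi(\mu))\big].\tag{25}$$

*Step 4: $u$ is $\Psi$-convex on $[x_1,x_N]$.*

The first task is to show that $w_\mu(y)\le u(y)$ for all $y$ and all $\mu\ge0$. For $y<0$ this holds by definition. There are three other cases.

- Let $y\ge\mu$. By (23), $u''/u'$ at $\mu+h$ is at least $-A(\mu+h)\ge-A(h)$. So $u'(\mu+h)\ge u'(\mu)\gamma'(h)$, and integration gives the claim.
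- Let $0\le y<\mu\le\mu^*$. Then $u(y)-w_\mu(y)=\gamma(y)-\gamma(\mu)+\gamma'(\mu)\ell(\mu-y)$ is concave in $y$. It vanishes at $y=\mu$, and at $y=0$ it equals $D(0,\mu)$, which is non-negative by (22).
- Let $0\le y<\mu$ with $\mu>\mu^*$. Since $y>\xi$, (25) is non-positive. So $w_\mu(y)\le w_{\max(y,\mu^*)}(y)\le u(y)$.

Thus (7) holds at each $\mu\ge0$. If $\mu<0$, take $\nu\ge0$ with $u(\mu)=w_\nu(\mu)$ and let $d=\nu-\mu$. By Lemma A2,

$$u(y)\ge w_\nu(y)=u(\mu)+u'(\nu)\big[\Phi(y-\mu-d)+\ell(d)\big]\ge u(\mu)+u'(\nu)c_d\,\Phi(y-\mu).$$

So (7) holds everywhere, and taking expectations gives (6).

*Step 5: $E_Fu=0$.*

Let $\nu>\mu^*$ and $x=\xi(\nu)$. By (25), $w_\mu(x)$ is non-decreasing in $\mu$ on $[\mu^*,\nu]$ and non-increasing thereafter. On $[0,\mu^*]$, the function $D(x,\cdot)$ starts at zero, rises and then falls, and ends at a non-positive value by (23). So by (24), $w_\mu(x)\le w_{\mu^*}(x)$ there. It follows that $u(\xi(\nu))=w_\nu(\xi(\nu))$. By (11), within each phase,

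$$\frac{d}{d\nu}E_{F_\nu}u=\pi(\nu)\left[u'(\nu)-\frac{u(\nu)-u(\xi(\nu))}{\ell(\nu-\xi(\nu))}\right]=0 .$$

As $E_{F_\nu}u$ is continuous in $\nu$, one obtains $E_Fu=E_{F_{\mu^*}}u$.

Next, $u=\Phi$ on the support of $F_{\mu^*}$. For prizes in $[0,\mu^*]$ this holds by definition. A negative prize $x$ can be present only if $\mu^*>0$, and then $x\ge\xi(\mu^*)$. By (22), (24) and (25), $w_\mu(x)$ is maximized at $\mu=0$, so $u(x)=\Phi(x)$. Hence $E_Fu=\Gamma(\mu^*)=0$.

Since $u>0$ on $(0,x_N]$, (18) shows that no schedule has positive value. With Step 1 this proves the theorem. ∎

### Proof of Corollary 1 and of the Claim in Example 3

Shift the prizes so that $GC(F)=0$. Then (13) reads $D(x_1,x_N)<0$. If it holds, (21) shows that $\Gamma(\mu)>0$ for $\mu$ just below $x_N$, so $W(F)>0$. If it fails, (22) holds with $\mu^*=x_N$ and (23) is vacuous. Steps 3 to 5 then give $W(F)\le0$.

In Example 3, shift the prizes so that $\mu_0=0$. The stated threshold is equivalent to $r(-x_1)+\sigma\ge0$. By (20), $D(x_1,\mu)\le0$ for all $\mu\ge0$. By (21), $\Gamma\le\Gamma(0)=0$, so the maximum in (12) is attained at $\mu_0$. ∎

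### Proof of Theorem 4

The argument adapts the proof of Theorem 3 in Beggs (2015). Let $T(Q)=Q+M^{-1}E\Phi(Y-Q)$, componentwise. Number the stages of a period $j=0,\dots,n+1$, with the choice of $a$ at stage $0$. Put $\lambda=\beta^{1/(n+2)}$, and use the maximum norm in which a component at stage $j$ is divided by $\lambda^j$.

Suppose that two Q-vectors are at distance 1. Their components at stage $j$ differ by at most $\lambda^j$. The corresponding targets differ by at most $\lambda^{j+1}$, including on stopping, since $\beta\le\lambda^{j+1}$. The slope bounds on $\Phi$ then show that $T$ is a contraction with modulus $1-(m/M)(1-\lambda)$.

Theorem 3 of Tsitsiklis (1994) states that an asynchronous stochastic approximation of a weighted maximum-norm contraction converges almost surely to its fixed point. It requires that each component's step sizes have divergent sum and bounded sum of squares. It also requires noise with conditional mean zero and conditional variance bounded by an affine function of $\|Q\|^2$. These conditions hold here. By translation invariance, the fixed point gives

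$$V_n(s)=\max_a\big\{R(a,s)+W_n(\beta V_n(s'))\big\}.$$

Both $W_n$ and $W$ are monotone and translation invariant, so they are non-expansive in the maximum norm. This equation and (16) therefore have unique solutions. Since $W_n$ increases with $n$, the $V_n$ increase to a bounded limit $V$. Finally, $|W_n(\beta V_n)-W_n(\beta V)|\le\|V_n-V\|_\infty\to0$, and $W_n(\beta V)\to W(\beta V)$ as in Lemma 1. So $V$ solves (16). ∎
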